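# Polynomial Tikhonov Layers on Weighted Graphs Are Equivalent to Sparse Linear Systems with a Filter-Determined Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tikhonov layer of Tremblay, Ricaud and Bianchi propagates features with $R=(f(L)+Q)^{-1}Q$, where $L$ is the normalized Laplacian of a graph with $m$ edges, $f$ is a positive filter and $Q$ is a diagonal matrix of node scores. We relate its worst-case cost on weighted graphs to one number, the *defect* $\chi(f)$. The defect measures how far $\log f$ is from being 1-Lipschitz in the variable $\log\frac{\lambda}{2-\lambda}$.

For polynomial filters, evaluating the layer and solving an arbitrary sparse linear system of condition number $\sqrt{\chi(f)}$ reduce to each other, up to factors polynomial in the degree and in $\log m$. For general filters, $\tilde O(\sqrt\chi)$ products with $f(L)$ and $m^{1+o(1)}\sqrt\chi$ further operations suffice. The reduction from linear systems extends to all filters satisfying a derivative bound, and to estimators of Monte Carlo accuracy. All results concern randomized algorithms in real arithmetic, with the scores, the degree ratios, the accuracy, and the range and resolution of the filter polynomially bounded in $m$.

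## 1 Introduction

Many methods in graph machine learning balance fidelity to node features against a spectral penalty. Given a weighted graph $\mathcal G$ with $n$ nodes, $m$ edges and normalized Laplacian $L$, they compute

$$
Rx=\arg\min_z\ \sum_i q_i(x_i-z_i)^2+z^\top f(L)z=(f(L)+Q)^{-1}Qx. \tag{1}
$$

This covers denoising, inpainting and Gaussian process regression on graphs. Tremblay, Ricaud and Bianchi [1] turn (1) into an interpretable neural layer by learning the scores $q_i$ and a polynomial $f=p$ of degree $K$. They identify its cost as a limitation: long-range tasks require many conjugate gradient (CG) iterations, and the random-walk estimators that might replace CG are available only for $p(L)=L$.

**Research questions.** For which filters can the layer be evaluated in almost-linear time, whatever the scores? What do the other filters cost? Can Monte Carlo methods avoid that cost?

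**Proposed contribution.** Put $u(\lambda)=\log\frac{\lambda}{2-\lambda}$ and define

$$
\chi(f)=\sup_{\lambda,\mu\in(0,2)}\frac{f(\mu)}{f(\lambda)}\,e^{-|u(\lambda)-u(\mu)|}. \tag{2}
$$

We prove three results, in real arithmetic and for polynomially bounded numerical ranges.

1. For any filter, the layer can be evaluated with $\tilde O(\sqrt\chi)$ products by $f(L)$ and $m^{1+o(1)}\sqrt\chi$ other operations (Theorem 3.1).
2. For any polynomial filter, and more generally any filter satisfying a derivative bound, a layer on a suitable weighted graph solves arbitrary sparse systems of condition number $\sqrt\chi$. Two score values are enough (Theorem 3.2).
3. For polynomial filters, the layer conversely reduces to sparse systems of size $m$ and condition number $\sqrt\chi$, both up to a factor $(K\log m)^{O(1)}$ (Theorem 3.3).

The last two results form an equivalence that rests on no conjecture. Whatever the true complexity of sparse linear systems is, each polynomial filter inherits it at the condition number $\sqrt{\chi(p)}$.

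**Additional properties.** Concave filters have $\chi=1$, and so do some sharply peaked rational filters. The filter $\lambda^2+q$ has $\chi\asymp q^{-1/2}$, although it is cheap when all scores are equal. In that case the difficulty comes from the node-wise scores, which are what makes the layer interpretable. Finally, settling for Monte Carlo accuracy does not remove the difficulty (Proposition 3.2).

## 2 Related works

**Spectral regularization on graphs.** General penalties $f(L)$ were studied by Smola and Kondor [2]. Important cases are powers of the Laplacian [3] and Matérn priors [4]. Random spanning forests give unbiased estimators of (1) for the Laplacian penalty [5]. Improving a Monte Carlo solver by residual correction goes back to Halton [6].

**Fast solvers.** Symmetric diagonally dominant (SDD) systems can be solved in nearly linear time [7, 8], which settles $f(L)=L$. Extensions cover random-walk polynomials with nonnegative coefficients [9], Hermitian block diagonally dominant matrices [10] and directed Laplacians [11]. In general $f(L)+Q$ belongs to none of these classes. Our recursion for general filters is in the spirit of [11], and uses the partial symmetrization of Kyng, Meierhans and Probst Gutenberg [12].

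**Hardness of structured systems.** The closest results are those of Kyng and Zhang [13] and Ding et al. [14], who show that several generalizations of Laplacians are complete for sparse linear equations. Their reductions allow a polynomial loss in the condition number. Ours preserve it up to $(K\log m)^{O(1)}$ in both directions, which is needed to tell filters apart. Alman et al. [15] classify kernels by a multiplicative Lipschitz condition, but their function defines edge weights and is not a spectral filter. For general systems, the dependence of CG on the condition number is optimal among matrix-vector algorithms [16].

**Multilevel preconditioners.** Our converse reduction builds on the squaring chain of Peng and Spielman [17], Gremban's double cover [18] and Szegedy's walk [19]. The idea of forming the product of a gradient and a multilevel preconditioner without large intermediate values appears, for finite elements, in Deiml and Peterseim [20]. We obtain such a product on arbitrary weighted graphs with polynomially bounded spectrum.

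## 3 Methodology

Graphs are undirected, with positive weights and no loops or isolated nodes. We write $d_i$ for the degrees and $A=I-L$. A *filter* is a continuous function $f:[0,2]\to(0,\infty)$. Scaling $f$ and $Q$ together leaves $R$ unchanged, so we normalize $\max f=1$. To *evaluate* the layer is to return $\hat z$ with $\|\hat z-Rx\|\le\varepsilon\|x\|$.

One parameter $\kappa\ge16$ bounds all numerical ranges:

$$
m,\ \frac1\varepsilon,\ q_i,\ \frac1{q_i},\ \frac{d_i}{d_j},\ \frac1{\min f}\ \le\ \kappa,
\qquad f(\lambda)\le 2f(\mu)\ \text{ if }\ |\lambda-\mu|\le\frac1\kappa. \tag{3}
$$

For a polynomial, Markov's inequality gives the last condition once $\kappa\ge K^2/\min p$. The parameters $K$, $N$ and $\Gamma$ below are also at most $\kappa$. The subproblems created by our reductions have range $\kappa^{O(1)}$.

We count real arithmetic operations, and randomized algorithms succeed with high probability. The notation $\tilde O$ hides powers of $\log\kappa$. We treat $O(\log\kappa)$ constants that depend only on $f$ and $\kappa$ as precomputed.

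### 3.1 Theoretical properties

All proofs are in Appendix A.

**Definition 3.1 (Envelope, defect and regularity).** The *envelope* of $f$ is
$$\hat f(\lambda)=\sup_\mu f(\mu)e^{-|u(\lambda)-u(\mu)|},$$
so that the defect (2) is $\chi(f)=\sup\hat f/f$. For $\Gamma\ge1$, the filter is *$\Gamma$-regular* if it is locally Lipschitz on $(0,2)$ and $|df/du|\le\Gamma\hat f$ almost everywhere.

Regularity compares the slope of $f$ with its envelope, so a regular filter may come arbitrarily close to zero.

**Proposition 3.1 (Basic properties of the defect).**

(i) $f\le\hat f\le\chi f$, and $\log\hat f$ is 1-Lipschitz in $u$. Moreover $\chi(1/f)=\chi(f)$, and $\chi(f)=1$ if and only if $\log f$ is 1-Lipschitz in $u$.

(ii) If $f$ or $1/f$ is concave, then $\chi(f)=1$.

(iii) A polynomial filter $p$ of degree $K\ge1$ is $6K$-regular. With $\chi_0=\max_\lambda \lambda(2-\lambda)/p(\lambda)$,
$$\frac{\chi_0}{32K^2}\le\chi(p)\le1+\frac{K^2\chi_0}{2}.$$

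**Theorem 3.1 (Evaluating any layer).** Under (3), the layer can be evaluated with $\tilde O(\sqrt{\chi(f)})$ products by $f(L)$ and
$$m\sqrt{\chi(f)}\,\exp\!\big(O(\sqrt{\log\kappa\,\log\log\kappa})\big)$$
other operations.

The scores enter only through the factor $\kappa^{o(1)}$. To show that $\sqrt\chi$ is the right quantity, we compare the layer with the following problem.

**Definition 3.2 (Sparse linear systems).** An instance of $\mathrm{LS}(N,\sigma)$ is a vector $b$ and a square matrix $M$ with at most $N$ nonzero entries, $\big\||M|\big\|\le1$ and $\|M^{-1}\|\le\sigma$. Here $|M|$ is the entrywise absolute value. The task is to find $y$ with $\|My-b\|\le\varepsilon\|b\|$.

Any matrix of condition number $\sigma$ with $O(1)$ nonzeros per row and column is, after scaling, an instance of $\mathrm{LS}(N,O(\sigma))$. CG on the normal equations takes $\tilde O(N\sigma)$ operations. For $\sigma\le N$, we know of no polynomially better worst-case bound.

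**Theorem 3.2 (A layer solves general systems).** Let $f$ be a $\Gamma$-regular filter. From any instance of $\mathrm{LS}(N,\sqrt{\chi(f)})$ one can build a weighted graph with $O(N)$ edges, and scores taking at most two values, such that $O(\Gamma\log\kappa)$ evaluations of the resulting layer solve the instance. The construction and all remaining work take $\tilde O(\Gamma N)$ operations.

Thus a polynomial improvement of the bound $m\sqrt\chi$, for even one family of $O(1)$-regular filters with polynomially growing defect, would improve on CG for all sparse systems at the corresponding condition number.

**Theorem 3.3 (General systems evaluate a layer).** Let $p$ be a polynomial filter of degree $K\ge1$. There is $\Lambda=(K\log\kappa)^{O(1)}$ such that any layer with filter $p$ satisfying (3) can be evaluated with $O(\log\kappa)$ calls to $\mathrm{LS}(\Lambda m,\Lambda\sqrt{\chi(p)})$ and $\Lambda m$ other operations.

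This does not follow from preconditioning alone. The matrix $p(L)+Q$ can be far worse conditioned than $\chi$, and its preconditioned version is dense. The proof rewrites the preconditioned system as a sparse one while controlling its condition number.

**Proposition 3.2 (Monte Carlo accuracy is enough).** There is $\eta=\kappa^{-o(1)}$ with the following property. Suppose that for every $x$ and $t\in[1,\kappa]$, a routine returns with probability at least $1/2$ a vector $\hat z$ such that
$$\|\hat z-(f(L)+tQ)^{-1}tQx\|_Q\le\eta\|x\|_Q,\qquad\text{where }\|x\|_Q^2=x^\top Qx.$$
Then the layer can be evaluated with an expected $\kappa^{o(1)}$ calls to the routine, products by $f(L)$ and vector operations.

An unbiased estimator with mean squared error at most $V\|x\|_Q^2$ meets the hypothesis after averaging $\lceil 2V/\eta^2\rceil$ samples. Theorem 3.2 therefore applies to such estimators too, with an overhead of $(1+V)\kappa^{o(1)}$.

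### 3.2 Practical implementation details

**A simple preconditioner for low degree.** For small $K$, the recursion behind Theorem 3.1 is unnecessary. Let
$$r(\lambda)=p(0)\tfrac{2-\lambda}{2}+p(2)\tfrac{\lambda}{2}+\lambda(2-\lambda).$$
We show in Appendix A.1 that
$$K^{-2}p\le r\le65K^4\chi(p)\,p. \tag{4}$$
The matrix $r(L)+Q$ is the Schur complement, on the first block, of
$$
\begin{pmatrix}Q+p(0)\frac{I+A}2+p(2)\frac{I-A}2+I&-A\\-A&I\end{pmatrix}. \tag{5}
$$
This matrix becomes SDD when its rows and columns are multiplied by $\sqrt{d_i}$. Preconditioned CG therefore needs $O(K^3\sqrt\chi\log\kappa)$ iterations, each with one SDD solve. The adjoint solve used for training in [1] has the same matrix and the same cost.

**Keeping the defect small.** In [1], $p$ is parametrized by its Bernstein coefficients. Requiring these coefficients to form a concave sequence makes $p$ concave, so that $\chi=1$ throughout training.

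## 4 Examples

**Polynomials near a zero.** Fix a nonconstant polynomial $p_0\ge0$ on $[0,2]$, and let $p\propto p_0+q$ with $q\to0$. A lower bound on the scores plays the same role as $q$, since only the sum $p(L)+Q$ is inverted. Proposition 3.1(iii) gives the following classification, with constants depending on $p_0$.

| Zeros of $p_0$ in $[0,2]$ | $\chi(p)$ | Equivalent condition number |
|---|---|---|
| None, or simple zeros at endpoints only | $\Theta(1)$ | $\Theta(1)$: nearly linear time |
| Endpoints only, highest multiplicity $k\ge2$ | $\Theta(q^{-1+1/k})$ | $\Theta(q^{-(k-1)/(2k)})$ |
| An interior zero | $\Theta(q^{-1})$ | $\Theta(q^{-1/2})$ |

The standard bound for diagonally preconditioned CG is $\tilde O(q^{-1/2})$ iterations in all three rows. It is polynomially pessimistic in the first two.

**The cost of node-wise scores.** For any $c>0$, the matrix $L^2+cI$ is within a factor 2 of $(L+\sqrt c\,I)^2$. The filter $\lambda^2+q$ therefore takes nearly linear time with equal scores. With two score values, it is as hard as $\mathrm{LS}(N,\Theta(q^{-1/4}))$.

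**Matérn filters.** Let $f\propto(q+\lambda)^\nu$ with $0<q\le1$. Then $|d\log f/du|\le\nu$, so $\chi=1$ for $0<\nu\le1$. For fixed $\nu>1$, the filter is $\nu$-regular and $\chi=\Theta(q^{1-\nu})$. The lower bound comes from $(\lambda,\mu)=(q,1)$. The upper bound uses $\frac{q+\mu}{q+\lambda}\le\min\{e^{u(\mu)-u(\lambda)},3/q\}$ for $\mu>\lambda$.

**A cheap band-pass layer.** For small $t$, the rational filter $\lambda+t^2/(\lambda+t^2)$ falls from 1 at $\lambda=0$ to about $2t$ at $\lambda=t$, then rises again. Neither it nor its reciprocal is close to concave. The logarithm of each of its two terms is 1-Lipschitz in $u$, however, so $\chi=1$.

## 5 Concluding remarks

On weighted graphs, the worst-case cost of a polynomial Tikhonov layer is that of a general sparse system of condition number $\sqrt{\chi(p)}$, up to factors $(K\log\kappa)^{O(1)}$ in size, conditioning and number of calls. This addresses the computational question that closes [1]. Almost-linear cost extends well beyond $p(L)=L$. Extending it to low-degree filters of polynomially large defect, by random walks or otherwise, would speed up sparse linear algebra as a whole.

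The results have three limitations. The hard instances use edge weights, so unweighted graphs may be easier. The converse reduction is proved only for polynomials. Finally, the work is theoretical: we do not analyze floating-point behavior, and only the preconditioner of Section 3.2 is meant for practice.

## A Proofs

Auxiliary notation is local to each subsection. We write $\operatorname{sym}X=(X+X^\top)/2$, and $\|x\|_X^2=x^\top Xx$ when $\operatorname{sym}X\succeq0$. The symbol $\asymp$ denotes comparability up to absolute constants. We use three known facts.

- **(F1)** [7, 8]. For a positive definite SDD matrix $X$ with $O(m)$ nonzeros and $\delta=\kappa^{-O(1)}$, a symmetric linear operator between $(1-\delta)X^{-1}$ and $(1+\delta)X^{-1}$ can be built and applied in $\tilde O(m)$ time.
- **(F2)** [21, 10]. Let $1/\xi=\tilde O(1)$. Given a weighted graph on $k$ nodes, one can find in nearly linear time a graph with $\tilde O(k)$ edges whose Laplacian lies between $1-\xi$ and $1$ times the original. For a clique with product weights $w_iw_j$, the time is $\tilde O(k)$.
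- **(F3)** [22]. In nearly linear time, the nodes of an unweighted graph can be partitioned so that each part induces a graph of conductance $1/\tilde O(1)$ and at most half of the edges join different parts.

### A.1 The defect

Let $\tau(\lambda)=\min(\lambda,2-\lambda)=2/(1+e^{|u(\lambda)|})$, and note that $\lambda(2-\lambda)/2\le\tau(\lambda)$. For $\lambda<\mu$, put $\Delta=\mu-\lambda$ and $\delta=u(\mu)-u(\lambda)$. Then $e^{-\delta}=\frac{\lambda(2-\mu)}{\mu(2-\lambda)}$ and $2\Delta=\mu(2-\lambda)-\lambda(2-\mu)$. Hence

$$
\Delta e^{-\delta}\le\tfrac12\min\{\lambda(2-\lambda),\,\mu(2-\mu)\},\qquad \Delta^2e^{-\delta}\le\tau(\lambda)\tau(\mu). \tag{6}
$$

**Proof of Proposition 3.1.** *(i)* The function $\log\hat f$ is a supremum of 1-Lipschitz functions of $u$. The other claims follow directly from (2).

*(ii)* For concave $f$ and $\lambda<\mu$, we have $f(\mu)/f(\lambda)\le\mu/\lambda$ and $f(\lambda)/f(\mu)\le(2-\lambda)/(2-\mu)$. Both bounds are at most $e^\delta$. The case of $1/f$ follows from (i).

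*(iii)* Points within $\tau(\lambda)/2$ of $\lambda$ are within $\log3$ of it in the variable $u$, so $p\le3\hat p(\lambda)$ at those points. Bernstein's inequality on that interval gives $|p'(\lambda)|\le6K\hat p(\lambda)/\tau(\lambda)$. Since $d\lambda/du=\lambda(2-\lambda)/2\le\tau(\lambda)$, the filter is $6K$-regular.

Markov's inequality gives $|p'|\le K^2$. So $p(\mu)\le p(\lambda)+K^2|\mu-\lambda|$, and (6) yields the upper bound on $\chi$. It also provides a point $\mu$ with $p(\mu)\ge1/2$ and $\tau(\mu)\ge1/(2K^2)$. The lower bound then follows from $e^{-|u(\lambda)-u(\mu)|}\ge\tau(\lambda)\tau(\mu)/4$. ∎

**Proof of (4).** Since $|p'|\le K^2$,
$$\big|p(\lambda)-p(0)\tfrac{2-\lambda}2-p(2)\tfrac\lambda2\big|\le K^2\lambda(2-\lambda).$$
Hence $p\le K^2r$ and $r\le p+(K^2+1)\lambda(2-\lambda)$. Finally, $\lambda(2-\lambda)\le32K^2\chi p$ by Proposition 3.1(iii). ∎

### A.2 Evaluating any layer

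We first solve certain nonsymmetric systems with $b=O(\log\kappa)$ unknowns per node. Scalar $n\times n$ matrices act on $\mathbb R^n\otimes\mathbb R^b$ through the first factor. Let $v=(\sqrt{d_i})_i$, so that $Av=v$, and let $B=(1-1/\kappa)A$.

**Lemma A.1 (Localization).** Let $\bar P$ be symmetric and entrywise nonnegative, with $\bar Pv=\pi v$ and $\pi\le1$. Let $W$ have $b\times b$ blocks with $\|W_{ij}\|\le\bar P_{ij}$. Let $Z$ be block diagonal, with
$$Z_i=v_i^{-1}\sum_j(\bar P_{ij}I-W_{ij})v_j.$$
Then $\operatorname{sym}Z\succeq0$, $\|Z\|\le2$, and for all $x,y$,
$$|x^\top(\bar P-W-Z)y|\le2\|x\|_Z\|y\|_{I-\bar P}.$$

*Proof.* Write $W_{ij}=\bar P_{ij}H_{ij}$ with $\|H_{ij}\|\le1$. The first two claims follow. Put $x_i=v_i\xi_i$, $y_i=v_i\zeta_i$ and $c_{ij}=v_i\bar P_{ij}v_j$. Then
$$x^\top(\bar P-W-Z)y=\sum_{i,j}c_{ij}\,\xi_i^\top(I-H_{ij})(\zeta_j-\zeta_i).$$
A contraction $H$ satisfies $\|(I-H)^\top\xi\|^2\le2\xi^\top(I-H)\xi$. Therefore
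$$\sum_{i,j} c_{ij}\|(I-H_{ij})^\top\xi_i\|^2\le2\|x\|_Z^2.$$
Also $\sum c_{ij}\|\zeta_i-\zeta_j\|^2=2y^\top(\pi I-\bar P)y\le2\|y\|^2_{I-\bar P}$. The Cauchy–Schwarz inequality concludes. ∎

**Lemma A.2.** Let $\Theta$ be block diagonal with $\|\Theta\|\le1$, and fix $c>0$. A linear operator $Y$ with $\|I-Y(I-\Theta B)\|\le\kappa^{-c}$ can be built and applied in $m\exp(O(\sqrt{\log\kappa\log\log\kappa}))$ operations.

*Proof.* Call $Y$ an *$\epsilon$-inverse* of $X$ if $\|I-YX\|\le\epsilon$. Fix an even integer $\ell\asymp\exp\sqrt{\log\kappa\log\log\kappa}$ and set
$$P_0=B,\qquad P_k=\big(I+\ell^k(I-B^2)\big)^{-1}\quad(k\ge1).$$
These matrices are symmetric, entrywise nonnegative, and have $v$ as an eigenvector. Since $I-B^2\succeq I/\kappa$, their norms are at most $1-1/(2\kappa)$.

By downward induction on $k$, we invert $I-\Theta P_k$ for every block diagonal contraction $\Theta$. At level $D=\lceil\log\kappa/\log\ell\rceil$ we have $\|P_D\|\le1/2$, and a Neumann series suffices. For $k<D$, put
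$$T=\Theta P_k,\qquad W=\frac1\ell\sum_{j=1}^\ell T^{2j},\qquad \bar P=\frac1\ell\sum_{j=1}^\ell P_k^{2j},\qquad E=I-P_{k+1}.$$
The matrix $\mathcal A=I-W$ equals $\phi(T)(I-T)$ for a polynomial $\phi$ of degree less than $2\ell$ with coefficients in $[0,1]$. If $Y$ is an $\epsilon$-inverse of $\mathcal A$, then $Y\phi(T)$ is an $\epsilon$-inverse of $I-T$. So it suffices to invert $\mathcal A$.

*Step 1: comparison with $E$.* For an eigenvalue $\nu$ of $I-B^2$, let $s_k=\min(1,\ell^k\nu)$. The corresponding eigenvalue of $I-P_k^2$ lies in $[s_k/2,2s_k]$, and that of $E$ lies in $[s_{k+1}/2,s_{k+1}]$. Also $s_{k+1}=\min(1,\ell s_k)$. The corresponding eigenvalue of $I-\bar P$ is at most $\min(1,2\ell s_k)$, so
$$0\preceq I-\bar P\preceq4E.$$

Next, let $x_j=T^{2j}x$ and $H=\frac\ell2(I-P_k^2)$. We have $\|x_j\|^2-\|x_{j+1}\|^2\ge x_j^\top(I-P_k^2)x_j$. Hence
$$
\begin{aligned}
x^\top\mathcal Ax&=\frac1{2\ell}\sum_{j=1}^{\ell}\big(\|x-x_j\|^2+\|x\|^2-\|x_j\|^2\big)\\
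&\ge\frac1{2\ell}\sum_{j=1}^{\ell/2}\big(\|x-x_j\|^2+x_j^\top Hx_j\big)\ \ge\ \tfrac14\,x^\top H(I+H)^{-1}x .
\end{aligned}
$$
The last step minimizes each term over $x_j$. The eigenvalues of $H(I+H)^{-1}$ are at least $s_{k+1}/8$, so $\operatorname{sym}\mathcal A\succeq E/32$.

*Step 2: a local model.* Expanding the powers of $T$ along walks shows that $\|W_{ij}\|\le\bar P_{ij}$. Take $Z$ from Lemma A.1, which requires $b$ products with $W$. Put $\mathcal B=E+Z$ and $U=\operatorname{sym}\mathcal B$. Since
$$\mathcal A=(I-\bar P)+Z+(\bar P-W-Z),$$
the lemma and Step 1 give
$$|x^\top(\mathcal A-\mathcal B)y|\le(3\|x\|_E+4\|x\|_Z)\|y\|_E\le5\|x\|_U\|y\|_U.$$
The lemma also gives $x^\top\mathcal Ax\ge(\|x\|_Z-\|x\|_{I-\bar P})^2$. By Step 1, it follows that $\|x\|_Z\le(1+2\sqrt{32})\|x\|_{\mathcal A}$. So $\operatorname{sym}\mathcal A\succeq c_0U$ for an absolute constant $c_0>0$.

*Step 3: partial symmetrization.* Let $\mu=25/c_0$, $\mathcal B'=\mathcal B+\mu U$ and $F=U^{-1/2}(\mathcal B-\mathcal A)U^{-1/2}$. By Step 2, $\|F\|\le5$ and $\operatorname{sym}F\preceq(1-c_0)I$. Thus $\|\mu I+F\|^2\le\mu^2+2\mu-25$. Since $\operatorname{sym}\mathcal B'=(1+\mu)U$, the operator
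$$I-\mathcal B'^{-1}\mathcal A=\mathcal B'^{-1}(\mu U+\mathcal B-\mathcal A)$$
has $U$-norm at most $\gamma=\sqrt{\mu^2+2\mu-25}/(1+\mu)<1$.

Put $Z'=(Z+\mu\operatorname{sym}Z)/(1+\mu)$ and $\Theta'=(I+Z')^{-1}$. Then $\Theta'$ is a block diagonal contraction, and
$$\mathcal B'=(1+\mu)(I+Z')(I-\Theta'P_{k+1}).$$
Inverting $\mathcal B'$ is therefore a problem of level $k+1$.

*Step 4: cost.* We have $I/(2\kappa)\preceq U\preceq3I$. Replacing $\mathcal B'^{-1}$ by an $\epsilon_0$-inverse of $\mathcal B'$ increases $\gamma$ by at most $2\epsilon_0\sqrt{6\kappa}$. Take $\epsilon_0$ to be a small constant times $\kappa^{-1/2}$. Then $O(\log\kappa)$ Richardson iterations give an $\epsilon$-inverse of $\mathcal A$ for any $\epsilon=\kappa^{-O(1)}$. This closes the induction. In total, the $P_k$ are applied
$$\ell\cdot O(\log\kappa)^{D+1}=\exp\big(O(\sqrt{\log\kappa\log\log\kappa})\big)$$
times.

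For $k\ge1$ and $a=\sqrt{1+\ell^{-k}}$, we have $P_k=\ell^{-k}(aI-B)^{-1}(aI+B)^{-1}$. Both $aI\pm B$ are SDD after degree scaling, so (F1) gives a linear operator within $\delta$ of $P_k$.

At any one level, this perturbs $\mathcal A$, $\phi(T)$ and $\Theta'$ by $\delta\kappa^{O(1)}$. We rescale the computed $\Theta'$ by a factor $1-\delta\kappa^{O(1)}$ to make it a contraction, and pass it to the next level. That level's guarantee holds for every contraction, so errors do not compound across levels. All the inverses involved have norm $\kappa^{O(1)}$, so $\delta=\kappa^{-O(1)}$ suffices. ∎

**Proof of Theorem 3.1.** An eigenvalue $\lambda$ of $L$ corresponds to an eigenvalue $\lambda'$ of $I-B$, with $|\lambda-\lambda'|\le1/\kappa$ and $|u(\lambda')|\le\log2\kappa$. The corresponding eigenvalue of $\Omega=(I-B)(I+B)^{-1}$ is $\omega=e^{u(\lambda')}$.

Let $j$ range over the $J$ integers with $|j|\le\lceil\log2\kappa\rceil$. Let $c_j$ be the value of $\hat f$ at $u=j$, and put
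$$\tilde f(\omega)=\sum_j\frac{c_j}{\cosh(\log\omega-j)}=\sum_j\frac{2c_je^j\,\omega}{\omega^2+e^{2j}}.$$
Because $\log\hat f$ is 1-Lipschitz, every term is at most $2\hat f(\lambda')$, and the term with $j$ nearest to $\log\omega$ is at least $\hat f(\lambda')/e$. By (3), the matrix $\tilde M=\tilde f(\Omega)+Q$ satisfies
$$\tfrac1{2e}(f(L)+Q)\preceq\tilde M\preceq4J\chi\,(f(L)+Q). \tag{7}$$

It remains to invert $\tilde M$. Take $b=2J$ and
$$S=\bigoplus_j\begin{pmatrix}0&e^j\\-e^j&0\end{pmatrix},\qquad g=\big(\sqrt{2c_je^j},\,0\big)_j,\qquad G=I_n\otimes g.$$
Then $\tilde f(\omega)=g^\top(\omega I+S)^{-1}g$. Let $V$ be block diagonal with $V_i=S+gg^\top/q_i$. The Woodbury identity gives
$$\tilde M^{-1}=Q^{-1}-Q^{-1}G^\top(\Omega+V)^{-1}GQ^{-1}.$$
Since $\operatorname{sym}V\succeq0$, the matrix $\Theta=(I+V)^{-1}(I-V)$ is a contraction. Multiplying $\Omega+V$ on the right by $I+B$ shows that
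$$(\Omega+V)^{-1}=(I+B)(I-\Theta B)^{-1}(I+V)^{-1}.$$

Lemma A.2 thus yields a linear circuit within $\kappa^{-c}$ of $\tilde M^{-1}$, for any fixed $c$. We symmetrize it by averaging with its transpose, which is applied at the same cost by reversing the circuit. By (7), CG with this preconditioner needs $O(\sqrt{J\chi}\log\kappa)$ iterations. ∎

### A.3 A layer solves general systems

**Proof of Theorem 3.2.** If $\chi\le2$, CG solves the instance directly. Otherwise choose $\lambda_0\ne\lambda_1$ such that, with $\delta=|u(\lambda_0)-u(\lambda_1)|$,
$$f(\lambda_1)e^{-\delta}\ge\tfrac12\chi f(\lambda_0).$$
Then $e^\delta\le\kappa$, $\hat f(\lambda_0)\le\chi f(\lambda_0)$ and $\hat f(\lambda_1)\le e^\delta\hat f(\lambda_0)\le2f(\lambda_1)$. We take $\lambda_0<\lambda_1$; the other case is symmetric. Put
$$\Delta=\lambda_1-\lambda_0,\qquad\tau_i=\tau(\lambda_i),\qquad\theta=\frac1{24\Gamma},\qquad\beta^2=\theta\Delta^2e^{-\delta},$$
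$$W=\begin{pmatrix}(1-\lambda_0)I&\beta M^\top\\ \beta M&(1-\lambda_1)I\end{pmatrix}.$$

*Step 1: the graph.* Let $\mathcal M=\begin{pmatrix}0&|M|^\top\\|M|&0\end{pmatrix}$. The vector $a=\sum_{k=0}^{t}(\mathcal M/2)^k\mathbf 1$, with $t=\lceil\log_22N\rceil$, has entries in $[1,2\sqrt{2N}]$ and satisfies $\mathcal Ma\le2a$. Multiply its first half by $\sqrt{\tau_1}$ and its second half by $\sqrt{\tau_0}$, and call the result $v$. By (6), $2\beta\le\sqrt{\tau_0\tau_1}$. Since $|1-\lambda_i|=1-\tau_i$, we get $|W|v\le v$.

Split $W=W^+-W^-$ into its positive and negative parts. Add the same nonnegative diagonal to both, so that $(W^++W^-)v=v$. Set
$$A'=\begin{pmatrix}W^+&W^-\\W^-&W^+\end{pmatrix},\qquad A=\begin{pmatrix}0&A'\\A'&0\end{pmatrix},\qquad\bar v=(v,v,v,v).$$
The graph with weights $\bar v_iA_{ij}\bar v_j$ has no loops, $O(N)$ edges, degrees $\bar v_i^2$ and normalized adjacency matrix $A$. Its degree ratio is at most $8Ne^\delta$. The isometry $\iota y=\frac12(y,-y,y,-y)$ satisfies $A\iota=\iota W$. Hence $f(L)\iota=\iota F$, where $F=f(I-W)$.

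*Step 2: the first block of $F$.* The singular value decomposition of $M$ splits $I-W$ into blocks
$$\begin{pmatrix}\lambda_0&-\beta\sqrt s\\-\beta\sqrt s&\lambda_1\end{pmatrix},$$
where $s\in[1/\chi,1]$ ranges over the eigenvalues of $M^\top M$. Such a block has eigenvalues $\lambda_0'=\lambda_0-h$ and $\lambda_1'=\lambda_1+h$, where $h\ge0$ solves $h(h+\Delta)=\beta^2s$. So the first diagonal block of $F$ is $F_{00}=g(M^\top M)$, with
$$g(s)=(1-w)f(\lambda_0')+wf(\lambda_1'),\qquad w=\frac{h}{\Delta+2h}=\frac{\beta^2s}{(\Delta+h)(\Delta+2h)}.$$

We have $h\le\theta s\Delta e^{-\delta}$, and therefore
$$\tfrac12\theta se^{-\delta}\le w\le\theta se^{-\delta}.$$
By (6), also $h\le\theta s\min(\tau_0,\tau_1)$. Since $du/d\lambda\le2/\tau$, this gives $|u(\lambda_i')-u(\lambda_i)|\le3\theta s\le1/8$. Between $\lambda_i$ and $\lambda_i'$ we thus have $\hat f\le2\hat f(\lambda_i)$, and regularity yields
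$$|f(\lambda_i')-f(\lambda_i)|\le\tfrac s4\hat f(\lambda_i).$$
Hence $f(\lambda_0')\le(1+\chi s/4)f(\lambda_0)$ and $\frac12f(\lambda_1)\le f(\lambda_1')\le\frac32f(\lambda_1)$. Combining these bounds,
$$\frac{\chi s}{192\,\Gamma}\le\frac{g(s)}{f(\lambda_0)}\le1+\chi s. \tag{8}$$

*Step 3: the scores.* Give score $f(\lambda_0)$ to all copies of the first block, and score 1 to the other nodes. Then $R\,\iota(y,0)=\iota(Yy,*)$, where
$$Y^{-1}=I+\frac{F_{00}-F_{01}(F_{11}+I)^{-1}F_{10}}{f(\lambda_0)}.$$
As $0\prec F\preceq I$, we have $(F_{11}+I)^{-1}\preceq\frac12F_{11}^{-1}$ and $F_{01}F_{11}^{-1}F_{10}\preceq F_{00}$. So the numerator lies between $F_{00}/2$ and $F_{00}$. Using (8) and $\chi s\ge1$,
$$\frac{\chi}{384\,\Gamma}M^\top M\preceq Y^{-1}\preceq3\chi M^\top M.$$
The iteration
$$y\leftarrow y+\frac{\chi}{384\,\Gamma}\,YM^\top(b-My)$$
therefore contracts $\|b-My\|$ by a factor $1-1/(1152\,\Gamma)$. Each step evaluates the layer once. An evaluation error $\varepsilon'$ adds at most $\chi\varepsilon'$ to this factor, so $\varepsilon'=\kappa^{-O(1)}$ suffices. ∎

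### A.4 General systems evaluate a layer

In this subsection $\Lambda$ denotes any quantity bounded by $(K\log\kappa)^{O(1)}$. A product $X=X_1\cdots X_d$ is *tame* if:

- $d\le\Lambda$, and each factor has at most $\Lambda m$ rows, columns and nonzeros;
- $\big\||X_i|\big\|\le\Lambda$ for all $i$;
- $\|X_i\cdots X_j\|\le\Lambda$ for all $i\le j$.

Transposes and products of $O(1)$ tame products are tame. So are sums and concatenations of $\Lambda$ uniformly tame products: pad them with identities, place them on a block diagonal, and add a copying or summing factor. Finally, a product of $D\le\Lambda$ uniformly tame products, each of norm at most $1+O(1/D)$, is tame. Indeed, any run of consecutive factors consists of whole terms flanked by at most two partial ones.

We also need some matrices indexed by the arcs of a weighted graph, where an edge gives two arcs and a loop gives one. Define $(T_1z)_{(i,j)}=\sqrt{w_{ij}/d_i}\,z_i$. Let $\Sigma$ reverse arcs, and put $T_2=\Sigma T_1$. Then $T_1$ and $T_2$ are entrywise nonnegative isometries, and $T_1^\top T_2=A$. Set
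$$\nabla=(T_1-T_2)/\sqrt2,\qquad E=(I-T_1T_1^\top)T_2=T_2-T_1A.$$
Direct computation gives
$$\nabla^\top\nabla=I-A,\qquad E^\top E=I-A^2,\qquad\tfrac1{\sqrt2}\nabla(I+A)=\tfrac12(\Sigma-I)E. \tag{9}$$

**Lemma A.3 (A tame preconditioner).** Let $H$ be a connected graph with $O(m)$ edges and weighted incidence matrix $\mathsf B$. Suppose that its degrees and its nonzero Laplacian eigenvalues lie in $[\kappa^{-O(1)},\kappa^{O(1)}]$. In $\tilde O(m)$ time one can build:

(i) an operator $C$ with $\|C^\top y\|^2\asymp y^\top(\mathsf B^\top\mathsf B)^+y$ for all $y\perp\mathbf 1$, such that $C$ and $C^\top$ can be applied in $\tilde O(m)$ time;

(ii) a tame product within $\kappa^{-c}$ of $\mathsf BC$, for any fixed $c$.

*Proof.* Add loops to $H$ so as to double its degrees. Call the result $H_0$ and its degree matrix $\mathsf D$. All graphs below are padded with loops to have degrees $\mathsf D$. Parallel edges are merged, which changes $\nabla$ only by a sparse isometry.

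Let $D=O(\log\kappa)$ be large enough, let $\xi=1/(20D)$, and let $\delta$ be a small power of $1/\kappa$. We construct graphs $H_j$ with $\tilde O(m)$ edges, and tame products $S_j$, such that
$$(1-\xi)^3(I-A_j^2)\preceq I-A_{j+1}\preceq I-A_j^2,\qquad\|S_j\|\le\frac1{1-\xi},\qquad\|S_j\nabla_{j+1}-E_j\|\le\delta. \tag{10}$$
The first relation keeps $A_j\succeq0$, so the padding is possible. It also makes the spectral gap grow geometrically until it reaches $1/2$, and keeps it above $1/2$ afterwards. So $H_D$ has gap at least $1/2$.

*Step 1: undoing a sparsification.* Call a block of rows $X=\hat X\mathsf D_*^{1/2}\mathsf D^{-1/2}$ a *piece* if $\mathsf D_*$ is a positive diagonal matrix on a subset of the nodes and:

- $\mathsf D_*^{1/2}\hat X^\top\hat X\mathsf D_*^{1/2}$ is a graph Laplacian with degrees at most $\mathsf D_*$;
- the nonzero singular values of $\hat X$ are at least $1/\tilde O(1)$.

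Let $Y=\hat Y\mathsf D_*^{1/2}\mathsf D^{-1/2}$ be the matrix $\nabla$ of a sparsifier of this Laplacian, as in (F2). Then $\hat X$ and $\hat Y$ have the same kernel, and
$$X=\hat X\hat Y^+Y,\qquad\|\hat X\hat Y^+\|\le(1-\xi)^{-1/2},\qquad\big\||\hat Y|\big\|\le\sqrt2.$$
Replace $\hat Y^+$ by
$$\tfrac12\sum_{i<t}\hat Y^\top\big(I-\tfrac12\hat Y\hat Y^\top\big)^i=\hat Y^+\Big(I-\big(I-\tfrac12\hat Y\hat Y^\top\big)^t\Big).$$
The norm bound is preserved, and $t=\tilde O(1)$ makes the error in recovering $X$ smaller than any fixed power of $1/\kappa$.

For a stack of pieces we take the direct sum of these maps. It is tame whenever the sparsifiers have $\tilde O(m)$ edges in total and the direct sum of the $\hat X$ is tame.

*Step 2: construction of $H_{j+1}$.* The rows of $E_j$ indexed by the arcs leaving node $i$ form a piece. Its $\mathsf D_*$ is $\operatorname{diag}(w_{il})_l$, its $\hat X$ is an orthogonal projection, and its graph is the clique with weights $w_{il}w_{il'}/d_i$. The direct sum of these projections is $I-T_1T_1^\top$, which is tame. Sparsify each clique by (F2), obtaining $\tilde O(m)$ edges in total.

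Next discard the edges lighter than a small enough power of $1/\kappa$, and recover their rows as zero. Since the gap is at least $\kappa^{-O(1)}$, this costs a factor $1-\xi$ and an additive error of at most $\delta/10$.

Group the remaining edges into $O(\log\kappa)$ classes whose weights differ by at most a factor 2. Repeated use of (F3) splits each class into edge-disjoint expanders, with each node in $O(\log\kappa)$ of them. By Cheeger's inequality, each expander is a piece. Sparsify each one by (F2), and let $H_{j+1}$ be the union. Its size is $\tilde O(1)$ times the number of nodes, uniformly in $j$. Composing the two recovery maps from Step 1 gives $S_j$ and proves (10).

*Step 3: the preconditioner.* Put
$$C_D=I,\qquad C_j=\tfrac1{\sqrt2}\big[\,I\ \ \ (I+A_j)C_{j+1}\big],\qquad C=\mathsf D^{-1/2}C_0.$$
On the orthogonal complement of $\mathsf D^{1/2}\mathbf 1$, the identity of [17] reads
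$$(I-A_j)^{-1}=\tfrac12\big[I+(I+A_j)(I-A_j^2)^{-1}(I+A_j)\big].$$
By (10) and induction, $C_0C_0^\top$ lies there between $\frac12$ and $(1-\xi)^{-3D}$ times $(I-A_0)^{-1}$. This proves (i).

By (9),
$$\nabla_jC_j=\big[\,\nabla_j/\sqrt2\ \ \ \tfrac12(\Sigma-I)E_jC_{j+1}\big].$$
Put $G_j=\frac12(\Sigma-I)S_j$, so that $\|G_j\|\le1/(1-\xi)$. Since $\|C_j\|\le2^D$, the matrix $\nabla_0C_0$ is within $O(D2^D\delta)$ of the concatenation of
$$G_0\cdots G_{j-1}\nabla_j/\sqrt2\quad(0\le j<D)\qquad\text{and}\qquad G_0\cdots G_{D-1}\nabla_D.$$
This concatenation is tame, and $2^D=\kappa^{O(1)}$. The rows of $\mathsf BC$ are rows of $\sqrt2\,\nabla_0C_0$, which proves (ii). ∎

**Proof of Theorem 3.3.** Here $T_1$, $T_2$ and $\Sigma$ refer to $\mathcal G$.

*Step 1: factoring the layer.* By the Fejér–Riesz theorem, $p(1-\cos\varphi)=|h(e^{i\varphi})|^2$ for a real polynomial $h$ of degree at most $K$. Its coefficient vector has Euclidean norm at most 1, and $h(1)^2=p(0)$, $h(-1)^2=p(2)$.

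The orthogonal matrix $\mathcal U=\Sigma(2T_1T_1^\top-I)$ satisfies $\mathcal UT_1=T_2$ and $\mathcal U^{-1}T_1=2T_1A-T_2$. Hence $(\mathcal U+\mathcal U^{-1})T_1=2T_1A$, and
$$F=\begin{pmatrix}Q^{1/2}\\h(\mathcal U)T_1\end{pmatrix}\qquad\text{satisfies}\qquad F^\top F=p(L)+Q.$$

Write $h(\zeta)=h(1)\frac{1+\zeta}2+h(-1)\frac{1-\zeta}2+(\zeta^2-1)\tilde h(\zeta)$. The coefficients of $\tilde h$ are sums of distinct coefficients of $h$, so they are at most $\sqrt{K+1}$ in absolute value. Define
$$Y(z,z')=\Big(Q^{1/2}z,\ \ h(1)\tfrac{T_1+T_2}2z,\ \ h(-1)\tfrac{T_1-T_2}2z,\ \ T_2z-T_1z'\Big).$$
Then $Y^\top Y$ is the matrix (5). Moreover, for every $z'$,
$$(\mathcal U^2-I)T_1z=2\,\mathcal U(I-T_1T_1^\top)(T_2z-T_1z').$$
So $Fz=SY(z,z')$, where
$$S(y_1,y_2,y_3,y_4)=\big(y_1,\ \ y_2+y_3+2\tilde h(\mathcal U)\,\mathcal U(I-T_1T_1^\top)y_4\big).$$
The map $S$ is tame because $\mathcal U$ is tame and orthogonal.

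*Step 2: preconditioning $Y$.* Normalize $\max_id_i=1$, and let $Y'$ be $Y$ with its columns multiplied by the corresponding $\sqrt{d_i}$. Up to sign, each row of $Y'$ is $\sqrt w\,e_i^\top$ or $\sqrt w\,(e_i-se_j)^\top$ with $s=\pm1$.

Build a graph $H$ on the nodes $0$ and $\pm i$. A row of the first kind gives the edges $\{i,0\}$ and $\{-i,0\}$, and a row of the second kind gives $\{i,sj\}$ and $\{-i,-sj\}$, all of weight $w$. The first and fourth blocks of $Y$ alone satisfy
$$\|Q^{1/2}z\|^2+\|T_2z-T_1z'\|^2\ge\kappa^{-1}\|z\|^2+(\|z\|-\|z'\|)^2.$$
These blocks appear in both halves of $H$. So the Laplacian of $H$ with node $0$ removed is at least $\kappa^{-O(1)}I$, and by interlacing Lemma A.3 applies.

Let $\iota y=(0,y,-y)/\sqrt2$. Let $\jmath$ take the difference of each pair of twin rows, divided by $\sqrt2$. Then
$$\mathsf B^\top\mathsf B\,\iota=\iota\,Y'^\top Y',\qquad Y'\iota^\top=\jmath\,\mathsf B.$$
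Take $\iota^\top C$, multiply its rows by the corresponding $\sqrt{d_i}$, and keep the rows belonging to $z$. The resulting operator $C'$ satisfies
$$C'C'^\top\asymp(r(L)+Q)^{-1},\qquad FC'=S\jmath\,\mathsf BC.$$

Put $\theta=1/(K^2\sqrt\chi)$. By Lemma A.3(ii), there is a tame product $X=X_1\cdots X_d$ with $\|X-FC'\|\le\theta/10$. Therefore
$$
\begin{aligned}
C'(\theta^2I+X^\top X)^{-1}C'^\top&\asymp C'(\theta^2I+C'^\top F^\top FC')^{-1}C'^\top\\
&=\big(\theta^2(C'C'^\top)^{-1}+F^\top F\big)^{-1}\ \asymp\ (p(L)+Q)^{-1},
\end{aligned}
$$
where the last step uses (4). With this preconditioner, $O(\log\kappa)$ Richardson iterations evaluate the layer. Each needs one solve with $\theta^2I+X^\top X$, to accuracy $\kappa^{-O(1)}$.

*Step 3: the sparse system.* Consider the equations
$$
\begin{aligned}
&a_d=X_dy,&&a_i=X_ia_{i+1}\ \ (i<d),&&\theta y'=a_1,\\
&a_1'=X_1^\top y',&&a_{i+1}'=X_{i+1}^\top a_i'\ \ (i<d),&&\theta y+a_d'=b.
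\end{aligned}
$$
Their solution has $y=\theta(\theta^2I+X^\top X)^{-1}b$. Their matrix $M$ has at most $\Lambda m$ nonzeros, and $\big\||M|\big\|\le\Lambda$.

The block of $M$ on the variables $(a,a')$ is unit triangular. Its inverse consists of consecutive products of the $X_i$ or of their transposes, so it has norm at most $\Lambda$. The Schur complement on $(y,y')$ is
$$\begin{pmatrix}\theta I&X^\top\\-X&\theta I\end{pmatrix},$$
whose inverse has norm at most $1/\theta$. The block inversion formula gives $\|M^{-1}\|\le\Lambda/\theta$. After scaling, this is an instance of $\mathrm{LS}(\Lambda m,\Lambda\sqrt\chi)$. ∎

### A.5 Monte Carlo accuracy

**Proof of Proposition 3.2.** Put $\ell=\exp\sqrt{\log\kappa\log\log\kappa}$, $\eta=1/(2\ell+4)$ and $D=\lceil\log\kappa/\log\ell\rceil$. For $0\le j\le D$, let
$$M_j=I+\ell^{-j}Q^{-1/2}f(L)Q^{-1/2}.$$
Then $I\preceq M_j\preceq(1+\kappa)I$ and $\ell M_{j+1}=M_j+(\ell-1)I$. For $j<D$, a successful call to the routine with $t=\ell^j$ turns a vector $b$ into $y=M_j^{-1}b+e$ with $\|e\|\le\eta\|b\|$.

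We show how to halve the residual of a system in $M_j$. At level $D$ we have $M_D\preceq2I$, and $y=b/2$ works. For $j<D$, call the routine and compute the residual $b'=b-M_jy=-M_je$. With $O(\log\kappa)$ halvings at level $j+1$, find $y'$ such that $b''=b'-\ell M_{j+1}y'$ satisfies
$$\|b''\|\le\frac{\|b'\|}{1+\kappa}\le\|e\|.$$
Then
$$b-M_j(y+y')=b''+(\ell-1)y',\qquad y'=-(\ell M_{j+1})^{-1}(M_je+b'').$$
We have $\|(\ell M_{j+1})^{-1}M_j\|\le1$ and $\|(\ell M_{j+1})^{-1}\|\le1/\ell$. So the new residual has norm at most $(\ell+2)\|e\|\le\|b\|/2$.

Success can be checked from the residual, and two attempts suffice on average. Hence $O(\log\kappa)$ halvings at level $0$ use an expected $O(\log\kappa)^{D+1}=\kappa^{o(1)}$ calls and products. Since $R=Q^{-1/2}M_0^{-1}Q^{1/2}$, they evaluate the layer. ∎
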